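# Full Resilience to Denial-of-Service Is Undecidable for Single-Input Loops with Gains in $\overline{\mathbb Q}(e^\pi)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a linear sample-and-hold loop fully resilient if it tolerates Denial-of-Service (DoS) active for any fraction of time smaller than one. We prove that no algorithm decides this property. The process is fixed, open-loop stable and single-input, and has rational matrices. Only the stabilizing gain varies. Its entries lie in the field generated by the real algebraic numbers and $e^\pi$, over which linear matrix inequalities are decidable. Over the same field, we prove that absolute stability of a continuous-time Lur'e system with one time-varying nonlinearity in the open sector $(0,\infty)$ is undecidable.

## 1. Introduction

When a feedback loop is closed over a network, a jammer can force the actuator to keep an outdated input. De Persis and Tesi (2013) modelled such an attacker by bounding the accumulated duration of its actions, with no hypothesis on their pattern. For a given gain, they proved exponential stability when the jammed fraction of time is below an explicit constant. The approach has since been extended in many directions; see De Persis and Tesi (2015) and Feng and Tesi (2017).

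For a given gain, such conditions are only sufficient, and the gap can be wide. In the example of Feng and Tesi (2017), the bound for static feedback is about 3%, while simulations remain stable with about 40% of the transmissions lost. One would like an exact criterion, which tells from the process and the gain which fractions of DoS are tolerated.

This paper shows that no such criterion can be effective on a class of exactly specified single-input loops. Let $\mathbb F$ be the field generated by the real algebraic numbers and $e^\pi$. We construct one rational pair $(A,B)$, with $A$ Hurwitz, for which the following questions about a stabilizing gain $K$ over $\mathbb F$ are undecidable.

1. Does the loop tolerate every fraction of DoS smaller than one?
2. Is $\dot x=Ax+Bu$, $\dot u=\varphi(t,Kx-u)$ absolutely stable for scalar nonlinearities $\varphi$ in the open sector $(0,\infty)$?

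The second question is the indirect control problem of Lur'e and Postnikov (1944) with a time-varying characteristic; see Margaliot (2006) for its history. Rational gains and finite sectors are not covered.

The closest earlier results concern general switched systems. Blondel and Tsitsiklis (2000) proved that boundedness of all products of two matrices is undecidable. We borrow from them the reduction from probabilistic automata and the use of a restart letter. In continuous time, Gurvits and Olshevsky (2009) proved NP-hardness, and the recent preprint arXiv:2612.44214 proves undecidability of uniform stability.

The present setting is far more rigid than general switching. The attacker only chooses the real instants at which one scalar is refreshed, and the reduction can only choose one scalar transfer function. We know of no earlier undecidability result for such loops, or for continuous-time absolute stability with a single nonlinearity.

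Section 2 formulates the problem. Section 3 gives the construction and the main theorem. Section 4 treats absolute stability, and Section 5 concludes. All proofs are in the Appendix.

## 2. Framework and problem overview

Consider the process
$$\dot x=Ax+Bu,\qquad x\in\mathbb R^{n_x},\ u\in\mathbb R, \tag{1}$$
and a gain $K$ such that $A+BK$ is Hurwitz. Communication is denied on intervals $H_n=[h_n,h_n+\tau_n)$, where $h_n+\tau_n<h_{n+1}$. On $H_n$ the actuator holds its last value, which is zero if $h_n=0$. Outside these intervals $u=K(x+e)$, where $e$ is the difference between the last transmitted state and the current one.

A *$\sigma$-rule* is any update rule ensuring
$$\|e(t)\|\le\sigma\|x(t)\|\qquad\text{for } t\notin\textstyle\bigcup_nH_n. \tag{2}$$
The case $\sigma=0$ is continuous updating outside DoS. Let $\Xi(t)=[0,t]\cap\bigcup_nH_n$. Condition (2) and the next assumption are those of De Persis and Tesi (2013).

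**Assumption 1.** We have $\inf_n\tau_n>0$, and there are $\kappa\ge0$ and $\tau>0$ with $|\Xi(t)|\le\kappa+t/\tau$ for all $t\ge0$. □

### 2.1 Problem overview

The loop is *globally exponentially stable* (GES) if $\|x(t)\|\le Ce^{-ct}\|x(0)\|$ for some $C,c>0$ and all solutions.

**Definition 1.** The gain $K$ is *fully resilient* if for every $\tau>1$ there is $\sigma>0$ such that every $\sigma$-rule gives GES under every DoS signal satisfying Assumption 1 with this $\tau$. □

An exact criterion for the tolerated values of $\tau$ would in particular recognize full resilience. We reduce the following problem to it.

Let $R=(R_1,R_2)$ be a pair of column-stochastic $20\times20$ matrices. Put $z_*=(0,1,0,\dots,0)^\top$ and $f=(1,0,\dots,0)^\top-\frac1{20}(1,\dots,1)^\top$. A word $w=w_1\dots w_l$ over $\{1,2\}$ is *accepted* if $f^\top R_wz_*>0$, where $R_w=R_{w_l}\cdots R_{w_1}$.

**Fact** (Rote, 2024, Theorem 6, following Hirvensalo, 2007). No algorithm decides, given rational $R$, whether some word is accepted. □

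**Remark 1.** The field $\mathbb F$ hides no undecidability. Since $e^\pi$ is transcendental and computable, elements of $\mathbb F$ have finite descriptions and computable signs. By the Tarski–Seidenberg theorem, every first-order statement about the ordered field of reals with coefficients in $\mathbb F$ is decidable. This covers the Hurwitz, circle and Popov criteria, linear matrix inequalities, and sum-of-squares tests of given degree. □

## 3. Main results

We build a loop in which a well-timed update reverses the sign of $u$ and nearly preserves its amplitude. Sequences of well-timed updates spell words, and badly timed updates lose amplitude. A small part of the gain runs the automaton on the word being spelled, and it adds amplitude only when the word is accepted.

### 3.1 Coding words by update times

Take a directed graph whose vertices lie in cyclically ordered layers $0,\dots,399$.

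- Layers $0,\dots,49$ carry three parallel paths, the *branches*, labelled by the letters $0,1,2$.
- Layers $50,\dots,399$ carry one path, the *store*.
- The end of each branch leads to the start of the store. The end of the store leads to the start of each branch.

Give the 500 vertices the distinct offsets $p(v)=10,10^2,\dots,10^{500}$. Put
$$W=10^{500},\qquad N=100W,\qquad P=400N.$$
A vertex $v$ in layer $i$ has, in period $n\in\mathbb Z$, the time $t_{v,n}=nP+iN+p(v)$.

A letter sequence $(\alpha_n)$ defines a *schedule* $(t_k)$. In period $n$ it consists of the times of branch $\alpha_n$ and of the store, indexed by $k=400n+i$.

For $j=1,2,3$, let
$$\mathcal L_j=\{jN+p(v')-p(v):\text{ some path with $j$ edges leads from $v$ to $v'$}\}.$$
Let $\mathcal B_j$ consist of the other integers in $[j(N-W),j(N+W)]$. A sequence of times is *legal* if every sum of $j$ consecutive gaps belongs to $\mathcal L_j$, for $j=1,2,3$.

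**Lemma 1.** Up to translation, a finite legal sequence is a segment of a schedule or the time reversal of one. □

### 3.2 The process and the gain

Let $\eta>0$ be a sufficiently small rational number, and put $\varepsilon=\eta^4$. Choose a positive integer multiple $\gamma$ of $P$ so that
$$Q:=e^{-2\pi\gamma}\le\min\{\varepsilon^3,e^{-P}\}.$$
Constants implied by $O(\cdot)$ depend only on the graph. Thus $\eta$ and $\gamma$ are fixed once, independently of $R$.

Let $\beta(t)=(1-4t^2)^3$ for $|t|\le1/2$, and $\beta(t)=0$ otherwise. With $N_1=98W$, define a probability density on $[0,\infty)$ by
$$q(t)=-(1-\eta)\beta'(t)+\frac{2\eta}{N_1}\sin^2(\pi t)\,\mathbf 1_{[0,N_1]}(t).$$
The *nominal step response* is $s^0=r-1$, where
$$r(t)=(1-2\eta^2)\int_t^\infty q+2\eta^2-\eta^2\sum_{\ell\in\mathcal L_1}\beta(t-\ell)-\eta^3\sum_{\ell\in\mathcal B_2}\beta(t-\ell)+\eta^3\sum_{\ell\in\mathcal B_3}\beta(t-\ell).$$
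The function $r$ is $C^2$, with rational values and zero derivative at the integers. Moreover, $r(0)=1$ and $r=2\eta^2$ beyond $3.1N$.

The next lemma realizes a perturbation of $s^0$ in finite dimension, with exactly prescribed values at all integers.

**Lemma 2.** There are a controllable single-input pair $(A,B)$ with $\|e^{At}\|\le e^{-t}$, and an affine map from sequences $\Lambda$ supported on $\{1,\dots,P-1\}$ to gains $K$, with the following properties.

The step response $s(t)=K\int_0^te^{A\theta}B\,d\theta$ satisfies
$$s(jP+m)-s_\infty=Q^j\big(s^0(m)+\Lambda(m)-s_\infty\big),\qquad s_\infty=1-\frac{2-2\eta^2}{1-Q}, \tag{3}$$
for integers $j\ge0$ and $0\le m<P$. The difference $\Delta=s-s^0$ satisfies
$$\Delta'=0\text{ at the integers},\qquad|\Delta'(t)|+|\Delta''(t)|=O\big((\varepsilon+\max|\Lambda|)e^{-t}\big). \tag{4}$$
In the time variable $2\pi t/P$, the pair $(A,B)$ is rational and the affine map has coefficients in $\mathbb F$. □

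The properties we study are invariant under rescaling time, so we keep the present unit. Write
$$y(t)=Kx(t)=\int_0^\infty s'(\theta)u(t-\theta)\,d\theta,$$
and let $y^0$ be the same expression with $s^0$ in place of $s$.

The loop will simulate the recursion
$$(X_{n+1},z_{n+1})=\begin{cases}(X_n+\varepsilon^2f^\top z_n,\ \varepsilon^2X_nz_*),&\alpha_n=0,\\ (X_n,\ \varepsilon^2R_{\alpha_n}z_n),&\alpha_n\in\{1,2\}.\end{cases} \tag{5}$$
We always take $\alpha_n=1$ and $(X_n,z_n)=(1,0)$ for all sufficiently negative $n$.

**Lemma 3.** There is a choice $\Lambda(R)=O(\varepsilon)$, affine in $R$ with coefficients in $\mathbb F$, with the following property. For each such letter sequence there is an input $u$, bounded in the past and constant on the intervals $[t_k,t_{k+1})$ of its schedule, such that for $t_k$ in period $n$,
$$u(t_k)=y(t_k)=(-1)^k\big[X_n+O(\varepsilon)(|X_n|+\|z_n\|)\big].\qquad\square$$

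From now on $K=K(R)$ is the gain given by $\Lambda(R)$.

### 3.3 Stability analysis

Lemma 3 describes the loop under exact schedules. We must also control all other update times, including nearly legal ones and whole intervals of communication.

Suppose that $u=u_j=(-1)^ja_j$ on $[t_j,t_{j+1})$ for $k-4\le j\le k$, with gaps of at least $0.9N$. For $0\le\delta<t_{k+1}-t_k$, put
$$b_j=a_j+a_{j-1},\qquad T_j=a_j+\eta^2a_{j-1},\qquad\ell_{kj}=t_k+\delta-t_j.$$
Summing the responses to the jumps $(-1)^jb_j$ gives
$$(-1)^ky^0(t_k+\delta)=(1-2\eta^2)a_{k-1}-(1-r(\delta))b_k+\sum_{i=1}^3(-1)^i\big(r(\ell_{k,k-i})-2\eta^2\big)b_{k-i}.$$
Equivalently,
$$(-1)^k\big(y^0(t_k+\delta)-u_k\big)=T_{k-1}-T_k-L_k+Z_k, \tag{6}$$
where
$$L_k=(1-r(\delta))b_k+\big(r(\ell_{k,k-1})-\eta^2\big)b_{k-1},$$
$$Z_k=\big(r(\ell_{k,k-2})-2\eta^2\big)b_{k-2}-\big(r(\ell_{k,k-3})-2\eta^2\big)b_{k-3}.$$

For legal times and $\delta=0$ we have $L_k=Z_k=0$, so the nominal loop conserves $T_k$. For the actual loop, the update equation $u_k=y(t_k)$ then reads
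$$T_k=T_{k-1}+\sum_{j<k}d_{kj}a_j=T_{k-1}+\sum_{j<k}c_{kj}T_j, \tag{7}$$
with
$$d_{kj}=(-1)^{k-j}\big[\Delta(t_k-t_j)-\Delta(t_k-t_{j+1})\big],\qquad c_{kj}=\sum_{i=j}^{k-1}d_{ki}(-\eta^2)^{i-j}.$$
By (4), both coefficients are $O(\varepsilon e^{-(k-j)})$.

Let $G_{nk}$ be the value of $T_n$ produced by (7) from $T_k=1$ and $T_j=0$ for $j<k$.

**Lemma 4.** Along every legal sequence, $G_{nk}>0$ for $n\ge k$. Changing $n$ or $k$ by one within this range changes $G_{nk}$ by a factor $1+O(\varepsilon)$. If no word is accepted, then $G_{nk}\le1+O(\varepsilon)$, uniformly in $n-k$. □

Now let $U\subset[t_{\rm in},\infty)$ be any locally finite union of points and closed intervals. A *trajectory from $t_{\rm in}$ with update set $U$* is an input that is bounded and measurable before $t_{\rm in}$, and afterwards equals $y$ on $U$ and is held off $U$. Define
$$\Omega(t)=u(t)-\eta^2u(t-N/2).$$
This signal extends $T_k$ to arbitrary timing. The key lemma says that it can return close to its past maximum only if there has been almost no communication time in between.

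**Lemma 5.** Suppose that no word is accepted, and let $t_*=t_{\rm in}+5N\le t_{\rm f}$. Let a trajectory satisfy
$$|\Omega(t)|\le e^{(t_{\rm in}-t)_+/2}\quad\text{for all }t\le t_{\rm f},\qquad|\Omega(t_{\rm f})|\ge1-\varepsilon.$$
Then $|u(t_*)|\ge1/2$. Moreover, $U\cap[t_*,t_{\rm f}]$ is covered by intervals at mutual distance at least $N/2$, whose lengths satisfy $\delta_k\le1/2$ and $\sum_k\delta_k^2\le1$. □

For $D>5N+1$, call a window $[t,t+D]$ *costly* if $U\cap[t+5N,t+D-1]$ has no cover of this kind.

**Proposition 1.** Suppose that no word is accepted. There is a constant $C$ such that, for every $U$, every $D$ and every initial value of $\xi=(x,u)$,
$$\|\xi(t)\|\le C(1-\varepsilon)^{\nu}\|\xi(t_{\rm in})\|.$$
Here $\nu$ is the number of costly windows $[t_{\rm in}+iD,t_{\rm in}+(i+1)D]$ contained in $[t_{\rm in},t]$. □

These estimates lead to the main result.

**Theorem 1.** There are a rational single-input pair $(A,B)$, with $A$ Hurwitz, and an affine map $R\mapsto K(R)$ with coefficients in $\mathbb F$, such that for every stochastic pair $R$ the matrix $A+BK(R)$ is Hurwitz and the following hold.

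(a) If no word is accepted, then $K(R)$ is fully resilient.

(b) If some word is accepted, there is a periodic DoS signal, satisfying Assumption 1 with some $\tau>1$, under which every $\sigma$-rule with $\sigma$ small enough has an exponentially growing solution.

Consequently, for this fixed process, no algorithm decides whether a stabilizing gain with entries in $\mathbb F$ is fully resilient. □

Increasing the complexity of a stability certificate does not remove the obstruction.

**Corollary 1.** Consider any algorithm that, given a gain over $\mathbb F$ for this process, halts only if the gain is fully resilient. For infinitely many rational $R$, the gain $K(R)$ is fully resilient and the algorithm does not halt on it. □

**Remark 2.** Theorem 1 concerns the exact threshold $\tau=1$. It does not rule out approximating the tolerated fraction, or exact criteria in low dimension. The order of the process is fixed but enormous. □

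## 4. Finite actuator bandwidth and absolute stability

Replace the instantaneous update by an actuator that moves towards the commanded value:
$$\dot x=Ax+Bu,\qquad\dot u=\varphi(t,Kx-u). \tag{8}$$
This is a Lur'e system with one scalar nonlinearity and a strictly proper linear part.

**Definition 2.** System (8) is *absolutely stable in the open sector* $(0,\infty)$ if, for all $0<\lambda_1\le\lambda_2<\infty$, it is GES uniformly over the Carathéodory functions $\varphi$ satisfying $\lambda_1v^2\le v\varphi(t,v)\le\lambda_2v^2$. □

Every solution of (8) is an average of sample-and-hold trajectories, so the preceding analysis applies.

**Theorem 2.** For the process and gains of Theorem 1, system (8) is absolutely stable in the open sector $(0,\infty)$ if and only if no word is accepted. Hence this property is undecidable for continuous-time Lur'e systems of a fixed order, with one time-varying nonlinearity and coefficients in $\mathbb F$. □

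## 5. Conclusions

For single-input sample-and-hold loops with gains over $\mathbb F$, every algorithmic sufficient condition for full resilience misses some fully resilient loops. The same holds for absolute stability with one time-varying nonlinearity in the open infinite sector.

We have not settled whether rational gains suffice. The constant $e^\pi$ enters because damped oscillations are interpolated exactly on a grid. We also leave open the single-input problems with a prescribed threshold $\tau>1$, with an unstable process, or with a finite sector.

## Appendix. Proofs

**Proof of Lemma 1.** A combination of the $p(v)$ with integer coefficients of modulus at most 9 vanishes only if all its coefficients vanish. We may therefore treat offsets as formal symbols.

Each gap identifies an edge. The sum of two consecutive gaps lies in $\mathcal L_2$ only if the head of one edge cancels the tail of the other. So the two edges are consecutive in the graph, in exactly one of the two orders.

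Suppose that this order changes between two adjacent pairs. Then a middle edge $v\to v'$ has two neighbours that both enter $v$, or both leave $v'$. In the first case the three offset differences sum to $p(v)+p(v')-p(v_1)-p(v_2)$, with $v_1,v_2$ in the layer before $v$. Nothing cancels, so the three gaps do not sum to an element of $\mathcal L_3$. The second case is symmetric. Thus the edges form a path, traversed forwards or backwards. ∎

**Proof of Lemma 2.** Define $s^\sharp=s^0$ on $[0,P-1]$, and extend it by
$$s^\sharp(t+P)-s_\infty=Q\big(s^\sharp(t)-s_\infty\big).$$
On $[P-1,P]$, use the quintic that makes the extension $C^2$. The values and first two derivatives at its endpoints differ by $O(Q)$ from those of the constant $s^0(\infty)$. Since $Q\le\min\{\varepsilon,e^{-P}\}$, the first two derivatives of $s^\sharp-s^0$ are $O(\varepsilon e^{-t})$.

Put $\psi_0=s^\sharp-s_\infty$ and $\psi_m(t)=\sum_{j\in\mathbb Z}Q^j\beta(t-m-jP)$ for $1\le m<P$. The function $s_\infty+\psi_0+\sum_m\Lambda(m)\psi_m$ satisfies (3) and (4).

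In the variable $\tilde t=2\pi t/P$, each $\psi_m$ equals $e^{-\gamma\tilde t}\phi_m(\tilde t)$, with $\phi_m$ of class $C^2$ and $2\pi$-periodic. At the nodes $2\pi i/P$ we have $\phi_m\in\mathbb F$ and $\phi_m'=\gamma\phi_m$.

Approximate $\phi_m$ in $C^2$ by a trigonometric polynomial with rational coefficients. Restore its values and derivatives at the nodes using a fixed trigonometric Hermite interpolation basis with real algebraic coefficients. The correction tends to zero with the approximation error. We may thus take every $\phi_m$ to be a trigonometric polynomial over $\mathbb F$, keeping (3) and (4).

Let $d$ bound the degrees. In the variable $\tilde t$, take
$$A=-\gamma I+\operatorname{diag}(0,S,2S,\dots,dS),\qquad S=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad B=(1;\,1,0;\dots;1,0)^\top.$$
This pair is controllable. The entries of $e^{A\tilde t}B$ are $e^{-\gamma\tilde t}$ times $1$, $\cos j\tilde t$ and $\sin j\tilde t$. Hence $ds/d\tilde t=Ke^{A\tilde t}B$, with $K$ affine in $\Lambda$ over $\mathbb F$, and $s(0)=0$. In the original unit the decay rate is $2\pi\gamma/P\ge1$. ∎

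**Proof of Lemma 3.** Consider an input that is bounded in the past and has jumps $J(t)=u(t)-u(t^-)$ only at integers. Put $E=y-u$ and $E^0=y^0-u$.

Let $g=1-s$ and $g^0=1-s^0$ on the nonnegative integers, both extended by zero. At integer times,
$$E(t)=-\sum_{i\ge0}\big(g(i)-g(i-1)\big)u(t-i),$$
and likewise for $E^0$. By (3), $g(i)-Qg(i-P)=g^0(i)-\Lambda(i)$ for all $i$. Therefore
$$E(t)-QE(t-P)=E^0(t)+(\Lambda*J)(t). \tag{9}$$

*The input.* Set $u=(-1)^ka_k$ on $[t_k,t_{k+1})$, with the following amplitudes in period $n$.

- On the branch, $a_k=X_n$, except that the 20 entries of $\varepsilon z_n$ are added in layers $2,4,\dots,40$.
- On the store, $a_k=X_{n+1}$, except that 170 numbers are added in layers $52,54,\dots,390$. They are the 20 entries of $z_{n+1}$ and the 150 numbers $\varepsilon^2\zeta_n(v)$, indexed by the branch vertices and defined next.

Let $v$ be a vertex of branch $\alpha(v)$, used or not in period $n$. The value $E^0(t_{v,n})$ depends only on $u$ over the preceding $3.1N$ time units. It thus equals $E_v^0(\alpha_n;X_n,z_n)$, where $E^0_v(\alpha;\cdot)$ is a linear form with rational $O(1)$ coefficients. Set
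$$\zeta_n(v)=E_v^0(\alpha_n;X_n,z_n)-E_v^0(\alpha(v);X_n,z_n).$$
This vanishes when $v$ is used. For store vertices, set $\zeta_n(v)=0$.

*The choice of $\Lambda$.* We require
$$(\Lambda*J)(t_{v,n})=\begin{cases}-E_v^0(\alpha(v);X_n,z_n)-Q\zeta_{n-1}(v),&v\text{ on a branch},\\-E^0(t_{v,n}),&v\text{ in the store}.\end{cases} \tag{10}$$
For $v'\ne v$, the residue of $t_{v,0}-t_{v',0}$ modulo $P$ is nonzero and determines the ordered pair $(v',v)$. Through $\Lambda$, we can therefore give each $v$ an independently chosen linear combination of the jumps at the latest times of the other vertices.

Within a branch or the store, the jump in its second layer is, up to sign, twice the baseline. Each added number is a signed difference of two jumps. Unused branches have zero jumps. Also, (6) gives $E^0(t_k)=(-1)^k(T_{k-1}-T_k)$ at the times of a schedule.

The first line of (10) is thus $\varepsilon$ times a linear form in $z_n$, minus $Q/\varepsilon^2$ times $\varepsilon^2\zeta_{n-1}(v)$. It is obtained from the jumps of the preceding store with coefficients $O(\varepsilon)$.

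The second line is $\varepsilon^2$ times a linear form in $(X_n,z_n)$, which depends on $\alpha_n$ and is affine in $R$. The jumps of branch $\alpha$ supply $\mathbf 1_{\alpha_n=\alpha}X_n$ and $\mathbf 1_{\alpha_n=\alpha}\,\varepsilon z_n$. So this line is also obtained with coefficients $O(\varepsilon)$. This defines $\Lambda(R)$, independently of the letter sequence.

*Verification.* By (9) and (10), the difference $E(t_{v,n})-\zeta_n(v)$ is $Q$ times its value in period $n-1$. It is bounded as $n\to-\infty$, so it vanishes. Hence $E=0$ at all times of the schedule. The amplitude estimate follows from the definition of $a_k$. ∎

**Proof of Lemma 4.** We have
$$G_{nk}=G_{n-1,k}+\sum_{k\le j<n}c_{nj}G_{jk}=G_{n,k+1}+\sum_{k<i\le n}G_{ni}c_{ik}.$$
Positivity and the ratio bounds follow by induction on $n-k$. Indeed, if earlier ratios lie in $[1/2,2]$, each sum is at most $O(\varepsilon)\sum_i(2/e)^i$ times the term preceding it.

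Suppose now that no word is accepted.

*Forward sequences.* Extend the segment to a schedule as in Lemma 3. Induction in (5) gives $X_n>0$ and $\|z_n\|_1\le2\varepsilon^2X_n$. Each $z_n$ is a nonnegative multiple of some $R_wz_*$. Hence $X_n$ is nonincreasing, with consecutive ratios $1+O(\varepsilon)$.

Lemma 3 thus provides a positive solution $\tilde T$ of (7), with consecutive ratios $1+O(\varepsilon)$, such that $\tilde T_n\le(1+O(\varepsilon))\tilde T_k$ for all $n\ge k$. By variation of constants,
$$\tilde T_n=G_{nk}\tilde T_k+\sum_{k<i\le n}G_{ni}\sum_{j<k}c_{ij}\tilde T_j=G_{nk}\tilde T_k\,(1+O(\varepsilon)).$$
The last equality uses $G_{ni}\le2^{i-k}G_{nk}$ and $\tilde T_j\le2^{k-j}\tilde T_k$. The bound follows.

*Reversed sequences.* The solution defining $G_{nk}$ has $u=0$ before $t_k$, a jump of modulus one at $t_k$, and $y=u$ at the later times $t_i$. Its jumps solve a triangular system with matrix
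$$[\,1-s(t_i-t_j)\,]_{k\le j\le i\le n}.$$
So $(-1)^{n-k}b_n$ is the lower left entry of the inverse matrix. Reversing time reflects the matrix in its antidiagonal, which preserves that entry.

On the other hand,
$$b_n=G_{nk}+(1-\eta^2)\sum_{i=1}^{n-k}(-\eta^2)^{i-1}G_{n-i,k}=\omega_{n-k}G_{nk}(1+O(\varepsilon)),$$
where $\omega_{n-k}\in[1,2]$ does not depend on the times. The values of $G_{nk}$ for a sequence and for its reversal therefore agree up to a factor $1+O(\varepsilon)$. Lemma 1 completes the proof. ∎

**Proof of Lemma 5.** Since $u(t)=\sum_{i\ge0}\eta^{2i}\Omega(t-iN/2)$, we have
$$|u(t)|\le(1+O(\eta^2))\,e^{(t_{\rm in}-t)_+/2},\qquad t\le t_{\rm f}. \tag{11}$$
With (4), this gives
$$y(t)=-\int_0^{N_1}q(\theta)u(t-\theta)\,d\theta+O(\eta^2),\qquad t_{\rm in}+4N\le t\le t_{\rm f}. \tag{12}$$

*Step 1: an update of nearly maximal amplitude is an isolated sign change.* Let $t'\in U\cap[t_*,t_{\rm f}]$ satisfy $|u(t')|\ge1-O(\eta^2)$, and say $u(t')<0$. By (11) and (12),
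$$\int_0^{N_1}q(\theta)\,|1-u(t'-\theta)|\,d\theta=O(\eta^2). \tag{13}$$
Use $q\ge(2\eta/N_1)\sin^2\pi\theta$, and treat separately the points within $\eta^{1/3}$ of an integer. This gives $\int_0^{N_1}|1-u(t'-\theta)|\,d\theta=O(\eta^{1/3})$.

All but $\eta$ of the mass of $q$ lies in $[0,1/2]$. So (12) gives $y=-1+O(\eta^{1/3})$ throughout $[t'-N_1+1,t']$.

Let $t^\circ$ be the first update in this interval. Then $u\le-1/2$ on $[t^\circ,t']$. By (13), $\int_0^{t'-t^\circ}q=O(\eta^2)$, and hence $t'-t^\circ=O(\eta)$. On $[t'-N_1+1,t^\circ)$ the input is constant, and (13) shows that its value is $1+O(\eta^2)$.

Call $[t^\circ,t']$ a *flip*. If the last update before $t^\circ$ occurs at or after $t_*$, the argument applies to it as well. It can be repeated any bounded number of times, or until $t_*$ is passed.

Write consecutive flips as $[t_k,t_k']$, with $\delta_k=t_k'-t_k$. After a global change of sign, $u(t_k')=u_k=(-1)^ka_k$ with $a_k>0$. Note that
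$$T_k=|\Omega(t_k')|\le1. \tag{14}$$

*Step 2: the balance across a flip.* Consider consecutive flips $m,\dots,k$ of lengths $O(\eta)$, with $k\ge m+4$. Since $s'(0)=s'(\infty)=0$, on flip $j$ we have
$$y'(t)=\int_0^\infty s''(\theta)\big(u(t-\theta)-u_{j-1}\big)\,d\theta=O(\eta).$$
Indeed, the integrand vanishes for $\delta_j<\theta<N_1-2$, and $s''=O(\eta e^{-\theta})$ beyond that range. Thus $u-u_j=O(\eta\delta_j)$ on the flip.

Let $\bar u$ be $u$ with its values on each of these flips replaced by the corresponding $u_j$. For $t$ in flip $j$, including $j=k$, we have $s'(t_k'-t)=O(\eta e^{-(k-j)})$. Apply (6) to $\bar u$ with $\delta=\delta_k$, and use $u_k=y(t_k')$. We obtain
$$T_k-T_{k-1}=-L_k+Z_k+(-1)^k\!\int_0^\infty\!\Delta'(\theta)\bar u(t_k'-\theta)\,d\theta+O\Big(\eta^2\sum_{j=m}^ke^{-(k-j)}\delta_j^2\Big). \tag{15}$$
The last two terms are $O(\varepsilon)$. By the definition of $r$, there is an absolute $c>0$ such that, when $b_k,b_{k-1}\ge1$,
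$$L_k\ge c\,\delta_k^2+c\,\eta^2\min\{1,\operatorname{dist}(\ell_{k,k-1},\mathcal L_1)\}^2. \tag{16}$$

*Step 3: a nearly maximal $T_k$ forces legal timing.* Call consecutive flips, all ending at or after $t_*$, a *run* if:

- $\delta_j\le\eta$ and $a_j\ge3/4$ for each of them;
- $\ell_{j,j-1}=\hat t_j-\hat t_{j-1}+\chi_j$ for a legal sequence $(\hat t_j)$ and errors $|\chi_j|\le1/100$.

Suppose that $T_k\ge1-\eta^{7/2}$, and that Step 1 produces 30 predecessors of flip $k$ ending at or after $t_*$. We claim that flips $k-15,\dots,k$ form a run.

Lags spanning two or more gaps exceed $N+W+1$, so $Z_j=O(\eta^3)$. Sum (15) over $k-24\le j\le k$ and use (14). Since $L_j\ge0$, each of these $L_j$ is $O(\eta^3)$. By (16), $\delta_j=O(\eta^{3/2})$, and $\ell_{j,j-1}$ is within $O(\eta^{1/2})$ of $\mathcal L_1$.

Round these lags to $\mathcal L_1$. For $k-19\le j\le k$, we then have $Z_j=0$ if the last two and the last three rounded gaps have their sums in $\mathcal L_2$ and $\mathcal L_3$. Otherwise $Z_j\le-\eta^3$. Summing (15) again gives $\sum_j(-Z_j)\le\eta^{7/2}+O(\varepsilon)<\eta^3$. All the sums are therefore legal, which proves the claim.

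*Step 4: a run of any length gains at most $O(\varepsilon)$.* Let flips $m,\dots,n$ form a run, and put $l=m+4$. Let $d_{kj},c_{kj},G_{nk}$ refer to $(\hat t_j)$. For $l<k\le n$, the integral in (15) equals
$$\Delta(\delta_k)u_k+\sum_{j=m}^{k-1}\big[\Delta(\ell_{kj})-\Delta(\ell_{k,j+1})\big]u_j+O(\varepsilon e^{-(k-m)}).$$
For $j<k$,
$$\ell_{kj}-(\hat t_k-\hat t_j)=\sum_{j<i\le k}\chi_i-\sum_{j<i<k}\delta_i.$$
Because $\Delta'$ vanishes at the integers, these deviations act only at second order. By (4) and Taylor's formula, replacing every $\ell_{kj}$ by $\hat t_k-\hat t_j$, including $\ell_{kk}=\delta_k$ by zero, changes the integral by
$$O\Big(\varepsilon\sum_{m<i\le k}e^{-(k-i)}(\chi_i^2+\delta_i^2)\Big).$$

On a run, $Z_k=0$. Express the $a_j$ through the $T_j$, as in (7), and use (16) with $\varepsilon=\eta^4$. Then (15) becomes
$$T_k=T_{k-1}+\sum_{l\le j<k}c_{kj}T_j-L_k+O\Big(\eta^2\sum_{l<j\le k}e^{-(k-j)}L_j\Big)+O(\varepsilon e^{-(k-l)}).$$
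The last term also collects the error terms with indices up to $l$.

Lemma 4 gives $G_{nk}\le2^{k-j}G_{nj}$ for $j\le k$, and $G_{nk}\le1+O(\varepsilon)$. Variation of constants therefore yields
$$T_n\le G_{nl}T_l-\tfrac12\sum_{l<k\le n}G_{nk}L_k+O(\varepsilon). \tag{17}$$
By shortening the run, (17) holds for every $l$ with $m+4\le l\le n$.

Suppose that $T_n\ge1-\varepsilon$. Then (14), (17) and Lemma 4 give $G_{nl}\ge1-O(\varepsilon)$ and $T_l\ge1-O(\varepsilon)$ for all these $l$. Using (17) once more, with (16), we get
$$T_{m+4}\ge1-O(\varepsilon),\qquad\sum_{m+4<k\le n}\delta_k^2=O(\varepsilon). \tag{18}$$

*Step 5: conclusion.* By (11), $|u(t_{\rm f})|\ge1-O(\eta^2)$. If $U\cap[t_*,t_{\rm f}]$ is empty, the lemma follows.

Otherwise the last update in this interval ends a flip $n$. The value $u(t_{\rm f}-N/2)$ is either $u_{n-1}$ or has the sign of $u_n$. Hence $T_n\ge|\Omega(t_{\rm f})|\ge1-\varepsilon$.

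If flip $n$ has fewer than 30 predecessors ending at or after $t_*$, Step 1 supplies the cover. If not, Step 3 applies. Let $m\le n-15$ be the least index such that flips $m,\dots,n$ form a run.

By (18), $T_{m+4}\ge1-\eta^{7/2}$. If flip $m+4$ had 30 predecessors ending at or after $t_*$, Step 3 would make $m-11,\dots,m+4$ a run. The two runs would share four gaps, so their union would be a run, contradicting the choice of $m$.

Thus only boundedly many flips precede $m+4$ before $t_*$ is passed, and Step 1 describes them. Together with (18), this gives the cover, with $\sum\delta_k^2=O(\eta^2)$.

In either case, $t_*$ lies in the earliest flip or in the hold preceding it. So $|u(t_*)|\ge1/2$. ∎

**Proof of Proposition 1.** By controllability, $x(t_{\rm in})$ is generated by a past input bounded by $C\|x(t_{\rm in})\|$. Gronwall's inequality bounds $|u|$ by $C\|\xi(t_{\rm in})\|$ up to time $t_*$, uniformly in $U$.

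Fix $t$, and let $M>0$ be the supremum of $|\Omega|$ on $(-\infty,t]$. Choose $t_{\rm f}\le t$ with $|\Omega(t_{\rm f})|\ge(1-\varepsilon)M$. Either $t_{\rm f}<t_*$, or Lemma 5 applied to $u/M$ gives $M\le2|u(t_*)|$. In both cases $M\le C\|\xi(t_{\rm in})\|$.

It follows that
$$F(t)=\sup_{\theta\in\mathbb R}e^{-(t-\theta)_+/2}|\Omega(\theta)|$$
is nonincreasing, with $F(t_{\rm in})\le C\|\xi(t_{\rm in})\|$. By (11) and $\|e^{A\theta}\|\le e^{-\theta}$, we also have $\|\xi(t)\|\le CF(t)$.

Let $[t,t+D]$ be costly. Lemma 5, applied to $u/F(t)$ from time $t$, shows that $|\Omega(\theta)|\le(1-\varepsilon)F(t)$ for all $\theta\ge t+D-1$. For earlier $\theta$, the weight in $F(t+D)$ is at most $e^{-1/2}$ times the weight in $F(t)$. Hence $F(t+D)\le(1-\varepsilon)F(t)$. ∎

**Proof of Theorem 1.** Take the process and gains of Lemmas 2 and 3.

*Nominal stability.* On the closed right half-plane, $K(\lambda I-A)^{-1}B=-\hat q_0(\lambda)+O(\eta)$, where $\hat q_0$ is the Laplace transform of the probability density $-\beta'$ on $[0,1/2]$. This transform equals 1 at zero, has modulus below 1 elsewhere, and vanishes at infinity. So $1+\hat q_0$ is bounded away from zero. Since $A$ is Hurwitz, so is $A+BK$.

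*(a)* Fix $\tau>1$, and let $\varrho=(1-1/\tau)/2$. By the Cauchy–Schwarz inequality, a window that is not costly meets $U$ in measure at most $5N+1+\sqrt{2D/N+1}$. Choose $D$ so that this is at most $\varrho D$, and put $\mu=-D^{-1}\ln(1-\varepsilon)$.

Let $U$ be the closure of the DoS-free set, and define $\Psi(t)=\mu(|U\cap[0,t]|-\varrho t)$. By Proposition 1, the transition operator of the loop with $\sigma=0$, from time $\theta$ to time $t$, has norm at most $Ce^{\Psi(\theta)-\Psi(t)}$.

Now take a $\sigma$-rule. Let $\bar t$ be the last point of $U$ up to $t$, and put $v(t)=Kx(\bar t)$. Before the first point of $U$, put $v=u=0$ and $\bar t=0$. Then $(x,v)$ solves the equations for $\sigma=0$ with forcing $B(u-v)$. By (2) and continuity of $x$,
$$|u(t)-v(t)|\le\sigma\|K\|\,\|x(\bar t)\|.$$
Since $\Psi(t)\le\Psi(\bar t)$, the function $Y(t)=\sup_{\theta\le t}e^{\Psi(\theta)}\|x(\theta)\|$ satisfies
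$$Y(t)\le C\|x(0)\|+C\sigma\int_0^tY(\theta)\,d\theta.$$
Assumption 1 gives $\Psi(t)\ge\mu(\varrho t-\kappa)$. Therefore
$$\|x(t)\|\le Ce^{\mu\kappa}e^{-(\mu\varrho-C\sigma)t}\|x(0)\|.$$
The constant $C$ does not depend on the DoS signal or on the rule. Any positive $\sigma<\mu\varrho/C$ proves (a).

*(b)* Let $w$ be accepted, with length $l$. From period 0 on, repeat the letters $0w$. By (5), the values $X^{(i)}$ of $X_n$ at successive letters 0 satisfy
$$X^{(i+1)}=X^{(i)}+\varepsilon^{2l+4}(f^\top R_wz_*)X^{(i-1)},\qquad X^{(0)}=X^{(1)}=1.$$
They grow exponentially. By Lemma 3, the matrix $\mathcal M_0$ that advances $x$ over one repetition of this schedule has spectral radius greater than one.

Place the time origin at $t_0$, and deny communication on $[t_k+\delta,t_{k+1})$ for $k\ge0$. For small $\delta>0$, this periodic signal satisfies Assumption 1 with some $\tau>1$. The corresponding matrix $\mathcal M_\delta$ for $\sigma=0$ still has spectral radius greater than one.

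Under any $\sigma$-rule with small $\sigma$, one repetition maps $x$ to $\mathcal M_\delta x$ plus an error of norm at most $C\sigma\|x\|$. Split the spectrum of $\mathcal M_\delta$ at a circle of radius greater than one that avoids it and leaves some eigenvalue outside. Write $x=x_++x_-$ for the outer and inner components. In adapted norms and for small $\sigma$, the cone $\|x_-\|\le\|x_+\|$ is invariant, and $\|x_+\|$ grows geometrically in it. This proves (b).

Finally, $K(\cdot)$ is a fixed affine map over $\mathbb F$, so $K(R)$ is computable from rational $R$. Undecidability follows from the Fact in Section 2.1. ∎

**Proof of Corollary 1.** Suppose that only finitely many such $R$ were missed. Store them in a table. For any other $R$, run the algorithm on $K(R)$ in parallel with a search for an accepted word. By Theorem 1, exactly one of the two halts. This contradicts the Fact. ∎

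**Proof of Theorem 2.** Along a solution of (8), $\dot u=\lambda(t)(Kx-u)$ for a measurable function with $\lambda(t)\in[\lambda_1,\lambda_2]$. Thus
$$\dot\xi=\big(\mathcal A+\lambda(t)(\Pi-I)\big)\xi,\qquad\mathcal A=\begin{pmatrix}A&B\\0&0\end{pmatrix},\quad\Pi=\begin{pmatrix}I&0\\K&0\end{pmatrix}.$$
Let $U$ be a Poisson process of intensity $\lambda(t)$. The sample-and-hold trajectory flows by $\mathcal A$ and jumps by $\Pi$ at the points of $U$. Its expectation solves the same linear equation, and so equals $\xi(t)$.

Suppose that no word is accepted, and take $D=5N+4$. A window $[t,t+D]$ is costly if $U$ meets both $[t+5N,t+5N+1]$ and $[t+5N+2,t+5N+3]$. These events are independent for consecutive windows, and each has probability at least $p_0=(1-e^{-\lambda_1})^2$. Taking expectations in Proposition 1 gives
$$\|\xi(t)\|\le C(1-p_0\varepsilon)^{\lfloor t/D\rfloor}\|\xi(0)\|.$$

Suppose instead that a word is accepted, and take the periodic schedule used for Theorem 1(b). Let $\varphi(t,v)=\lambda(t)v$, with $\lambda=\lambda_2$ on each $[t_k,t_k+\lambda_2^{-1/2}]$ and $\lambda=\lambda_1$ elsewhere.

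As $\lambda_2\to\infty$, the transition matrix across each short interval tends to $\Pi$. As also $\lambda_1\to0$, the monodromy matrix tends to that of the sample-and-hold loop, whose spectral radius exceeds one. Hence (8) is unstable for some $0<\lambda_1<\lambda_2<\infty$. ∎
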